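# How much does an expert gain by waiting? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert watches a Gaussian random walk in reverse, $S_T,S_{T-1},\dots,S_1$, and may stop once, earning $S_t^2/t$. Azar, Ban and Mansour (2016) arrived at this problem by asking when a prediction should be announced to a market. They proved that the optimal policy is a threshold, and that it earns $2\log\log T+O(\log\log\log T)$ in expectation.

We (1) give a short, elementary proof of this result with all of its explicit bounds, using no maximal inequality and no union bound, (2) reduce the error terms, and (3) show with the same tools that the threshold is asymptotic to $\sqrt{2t\log\log t}$, confirming their conjecture about its order.

## 1 Introduction

Consider an analyst who is better informed than the market about a price that will be revealed in $T$ days. He may publish one forecast, and is paid according to how much it improves on the market's. If he happens to agree with the market today, he has little to add, and a wider disagreement may come later. But every day of silence leaves him fewer chances of seeing one.

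### 1.1 The Expert's Dilemma

In the model of Azar et al. (2016), the market's estimate $x_t$ and the expert's estimate $y_t$ approach the true price along Gaussian random walks, where $t$ counts the periods that remain. Under the logarithmic scoring rule, an expert of quality $q\in(0,1)$ who speaks at $t$ expects to earn $(y_t-x_t)^2/(2t)$, plus a term that depends only on $q$. The scaled disagreement $S_t=(y_t-x_t)/\sqrt q$ is a random walk with $N(0,1)$ steps. The expert therefore wants to stop where $S_t^2/t$ is large. Their main result concerns this *canonical problem* and its optimal expected reward $\Psi(T)$.

### 1.2 Summary of Results

We prove their threshold result (their Proposition 4.2) and their bounds on $\Psi(T)$ (their Proposition 5.1 and Corollary 5.1), with the same constants and ranges. Their numerical algorithm is a separate contribution, which we do not discuss.

The proof has three steps, all in terms of $U_t=S_t/\sqrt t$.

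- **Threshold.** A Gaussian step preserves monotonicity in $|u|$, so the gain from waiting decreases in $|U_t|$.
- **Upper bound.** For $0\le\alpha<1$, one period raises $e^{\alpha U_t^2/2}$ by at most a $1/t$ fraction in conditional expectation. Summing and applying Jensen's inequality gives
$$\Psi(T)-1-\log\Psi(T)\le 2\log H_T,\qquad H_T=1+\tfrac12+\dots+\tfrac1T .$$
- **Lower bound.** Shifting a centered Gaussian only makes large absolute values more likely. So an expert who looks at the powers of an integer does at least as well as with independent trials.

Although the main result does not need it, we also show that the threshold $\theta(t)$ satisfies $\Psi(t)-1\le\theta^2(t)/t\le\Psi(t)+6$.

### 1.3 Related Work

Azar et al. (2016) adapt the proof of the Law of the Iterated Logarithm. For the upper bound they cut time into geometric blocks, bound the endpoints, bound the interiors by Lévy's inequality, take a union bound and integrate the resulting tail. For the lower bound they find a large increment between geometric times, and then rule out cancellation by a second union bound. For the threshold they estimate derivatives of the value function. We keep two of their ideas: that value minus immediate reward is monotone, and that a constant threshold at geometric times is nearly optimal. Ban et al. (2017) study repeated predictions.

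The shortest earlier route to an upper bound that we know integrates the tail bound of Garivier (2013), which applies a martingale maximal inequality on geometric blocks. Corenflos (2026) uses such blocks to bound the stopped value of $e^{\alpha U_t^2/2}$ in forward time. The usual alternative is the method of mixtures of Robbins and Siegmund (1970). Our upper bound needs neither blocks nor mixtures. It is closest in spirit to Graversen and Peskir (2000), who use Itô calculus and Lenglart's domination principle to bound the maximum of the Ornstein–Uhlenbeck process up to constant factors. Darling and Erdős (1956) found the limit law of $\max_{t\le T}U_t$, which by itself gives no explicit bounds on $\Psi(T)$.

Our tools are classical. Lemma 2.1 is the one-dimensional Gaussian case of the inequality of Anderson (1955). Applying Jensen's inequality to an exponential moment is a standard device for maxima (Boucheron et al. (2013)). For backward induction and superharmonic majorants see Peskir and Shiryaev (2006).

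### 1.4 Paper Organization

Section 2 sets up the problem. Section 3 proves the threshold property and Section 4 the bounds. Section 5 determines the size of the threshold, and Section 6 concludes. The Appendix checks that our bounds imply the original constants.

## 2 Model

### 2.1 The canonical problem

Let $S_t$ be a random walk from $0$ with independent $N(0,1)$ steps, and let $U_t=S_t/\sqrt t\sim N(0,1)$. The expert sees $U_T,U_{T-1},\dots,U_1$ in this order. A *policy* is a random time $\tau\in\{1,\dots,T\}$ such that the event $\tau=t$ is determined by $U_T,\dots,U_t$. Let $\Psi(T)$ be the maximum of $\mathbb E[U_\tau^2]$ over all policies. Clearly $\Psi$ is non-decreasing and $\Psi(1)=1$. Throughout, $Z$ is a standard normal variable and logarithms are natural.

For $s<t$, the variable $S_s-(s/t)S_t$ is uncorrelated with $S_t,\dots,S_T$, hence independent of them. Therefore
$$\text{given } U_t,\dots,U_T,\qquad U_s\sim N\big(\sqrt{s/t}\;U_t,\ 1-s/t\big).\tag{1}$$
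In particular, for $t\ge2$, the expectation of $f(U_{t-1})$ given the observations so far is $P_tf(U_t)$, where
$$P_tf(u):=\mathbb E f\big(\sqrt{1-1/t}\;u+Z/\sqrt t\big).$$
Let $v_t(u)$ be the optimal expected reward from time $t$ on, given $U_t=u$. By backward induction,
$$v_1(u)=u^2,\qquad v_t(u)=\max\big(u^2,\ P_tv_{t-1}(u)\big),\qquad \Psi(t)=\mathbb E\,v_t(Z),\tag{2}$$
and stopping is optimal exactly when $v_t(u)=u^2$.

### 2.2 Preliminaries

**Lemma 2.1.** *For $\sigma>0$ and $r\ge0$, the probability $\Pr[|m+\sigma Z|\ge r]$ is even in $m$ and non-decreasing in $|m|$. Consequently, if $f$ is even and non-increasing (or non-decreasing) in $|u|$, so is $P_tf$.*

*Proof.* Evenness follows from symmetry. With $\varphi$ the standard normal density, the derivative in $m$ is $\frac1\sigma\big[\varphi(\frac{r-m}\sigma)-\varphi(\frac{r+m}\sigma)\big]$, which is non-negative for $m\ge0$. Thus $|m+\sigma Z|$ increases stochastically with $|m|$, which gives the second claim. □

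**Lemma 2.2.** *For $\lambda\ge0$,*
$$p(\lambda):=\Pr[|Z|\ge\lambda]\ \ge\ \frac{e^{-\lambda^2/2}}{2(\lambda+1)} .$$

*Proof.* For $x\ge0$ we have $-\frac{d}{dx}\frac{e^{-x^2/2}}{x+1}=\frac{x^2+x+1}{(x+1)^2}e^{-x^2/2}\le e^{-x^2/2}$. Integrate over $[\lambda,\infty)$ and multiply by $\sqrt{2/\pi}>1/2$. □

In estimating constants we also use $e^y\ge1+y^2$ for $y\ge0$.

## 3 The Optimal Policy is a Threshold

**Proposition 3.1.** *For every $t$ there is a finite $\theta(t)\ge0$ such that stopping at $t$ is optimal if and only if $|S_t|\ge\theta(t)$.*

*Proof.* Let $g_t(u):=v_t(u)-u^2\ge0$. We show by induction that $g_t$ is bounded, even and non-increasing in $|u|$. For $t=1$ we have $g_1=0$ and $\theta(1)=0$.

For $t\ge2$, the operator $P_t$ maps $u^2$ to $u^2+(1-u^2)/t$, so (2) becomes
$$g_t=\max(0,w_t),\qquad w_t(u):=\frac{1-u^2}{t}+P_tg_{t-1}(u).$$
The function $P_tg_{t-1}$ is non-negative, bounded and continuous. By Lemma 2.1 it is even and non-increasing in $|u|$. Hence $w_t$ is even and continuous, and decreases strictly in $|u|$ from $w_t(0)>0$ to $-\infty$. So $g_t$ has the claimed properties, and it vanishes exactly when $|u|\ge b_t$, where $b_t$ is the positive zero of $w_t$. Take $\theta(t)=b_t\sqrt t$. □

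In market terms, the expert speaks as soon as $(y_t-x_t)^2\ge q\,\theta^2(t)$.

## 4 Bounds on the Optimal Policy

Write $L:=\log\log T$. These are the bounds to be proved.

**Proposition 4.1** (Azar et al. (2016)).

1. *For $\epsilon>0$ and $T>10$, we have $\Psi(T)\le(1+\epsilon)2L+\gamma_1$, where*
$$\gamma_1:=\frac{12\,(\log T)^{-\epsilon/2}}{\log\Big(1+\frac{(\sqrt{1+\epsilon}-\sqrt{1+\epsilon/2})^2}{1+\epsilon/2}\Big)} .$$
2. *For $0<\epsilon<1/2$ and $T>16$, we have $\Psi(T)\ge(1-\gamma_2)(1-\epsilon)2L$, where*
$$\gamma_2:=\exp\Big(-\frac{(\log T)^{\epsilon/4-\epsilon^2/64}}{\big((1-\epsilon/8)\sqrt{2L}+2\big)\log(20/\epsilon^2)}\Big)+(\log T)^{-\epsilon/8}.$$
3. *For $L\ge4$, we have $-32\log L-8\le\Psi(T)-2L\le8\log L+6$.*

All three parts follow from the next two lemmas by substitution, as the Appendix shows. The first lemma gives the upper bound.

**Lemma 4.1.** *For every $T\ge1$, we have $\Psi(T)-1-\log\Psi(T)\le2\log H_T$.*

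*Proof.* Let $0\le\alpha<1$ and $f(u):=e^{\alpha u^2/2}$. Completing the square gives $\mathbb Ef(Z)=(1-\alpha)^{-1/2}$ and, for $t\ge2$,
$$P_tf(u)=\sqrt{\frac t{t-\alpha}}\,\exp\Big(\frac{t-1}{t-\alpha}\cdot\frac{\alpha u^2}2\Big)\le\sqrt{\frac t{t-1}}\,f(u)\le\Big(1+\frac1t\Big)f(u).\tag{3}$$
For an optimal policy $\tau$, write
$$f(U_\tau)=f(U_T)+\sum_{t=2}^T\mathbf 1_{\{\tau<t\}}\big(f(U_{t-1})-f(U_t)\big).$$
The event $\tau<t$ is determined by $U_T,\dots,U_t$. So, by (3), the $t$-th summand has expectation at most $\mathbb Ef(U_t)/t=\mathbb Ef(Z)/t$. By Jensen's inequality,
$$e^{\alpha\Psi(T)/2}\le\mathbb Ef(U_\tau)\le\frac{H_T}{\sqrt{1-\alpha}} .$$
Choose $\alpha=1-1/\Psi(T)$ and take logarithms. □

The second lemma gives the lower bound.

**Lemma 4.2.** *For every $T\ge1$, integer $a\ge2$ and $\lambda\ge0$,*
$$\Psi(T)\ge\Big(1-\frac1a\Big)\lambda^2\Big(1-e^{-p(\lambda)\log_aT}\Big).$$

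*Proof.* Let $\sigma^2=1-1/a$. The expert looks only at the times $1,a,a^2,\dots$ that are at most $T$, largest first. He stops once $|U_t|\ge\sigma\lambda$, or at time $1$ if this never happens.

By (1), each value he sees is, given the earlier ones, normal with variance at least $\sigma^2$. By Lemma 2.1, whatever its conditional mean, it meets the threshold with conditional probability at least $p(\lambda)$. There are more than $\log_aT$ looks, so all of them fail with probability at most $e^{-p(\lambda)\log_aT}$. A success earns at least $\sigma^2\lambda^2$, and rewards are non-negative. □

The lemmas give smaller error terms than part 3 of the proposition asks for.

**Corollary 4.1.** *For $T>10$, we have $\Psi(T)\le2L+\log L+5$. For $L\ge4$, we have $\Psi(T)\ge2L-4\log L-10$.*

*Proof.* For $T>10$ we have $\log T>2$, so $L>2/3$ and $\log H_T\le\log(1+\log T)\le L+1/2$. Lemma 4.1 gives
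$$\Psi(T)\le2L+2+\log\Psi(T).$$
Since $\log x\le x/2$, this implies $\Psi(T)\le4L+4\le10L$. Substituting that into the right-hand side proves the first claim.

For $L\ge4$, take $a=\lceil L\rceil$ and $\lambda^2=2L-4\log L$. Then $e^{-\lambda^2/2}\log T=L^2$, while $\lambda+1\le L$ and $\log a\le\log(1+L)\le\sqrt L$. By Lemma 2.2, $p(\lambda)\log_aT\ge\sqrt L/2$. Since $e^{-\sqrt L/2}\le4/L$, Lemma 4.2 gives
$$\Psi(T)\ge\lambda^2(1-1/L)(1-4/L)\ge\lambda^2-10 .\qquad\square$$

## 5 The Size of the Threshold

The proof of the main result does not use this section. Azar et al. (2016) bound $\theta(t)$ by $t\sqrt{v_t(0)}$, and conjecture in their equation (18) that $\theta(t)=\Theta(\sqrt{t\log\log t})$. The function $f$ of Lemma 4.1 settles this as well.

**Proposition 5.1.** *For every $t\ge1$,*
$$\Psi(t)-1\le\theta^2(t)/t\le\Psi(t)+6 .$$
*In particular, $\theta(t)/\sqrt{2t\log\log t}\to1$.*

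*Proof.* By (2), Lemma 2.1 and induction, $v_t$ is even and non-decreasing in $|u|$. Recall that $g_t$ is non-increasing in $|u|$. Therefore
$$\Psi(t)-1=\mathbb E\,g_t(Z)\le g_t(0)=v_t(0)\le\mathbb E\,v_t(Z)=\Psi(t).\tag{4}$$
With $b_t=\theta(t)/\sqrt t$, we have $b_t^2=v_t(b_t)\ge v_t(0)$, which gives the lower bound.

For the upper bound, put $B:=\Psi(t)+6$ and
$$h(u):=B-4+4e^{(u^2-B)/4}.$$
Then $h(u)\ge u^2$, with equality at $u=\sqrt B$, and $h(u)\ge\Psi(t)+2$. For $\alpha=1/2$ and $s\ge2$, the identity in (3) gives
$$\frac{P_sf(u)}{f(u)}=\Big(1+\frac1{2s-1}\Big)^{1/2}\exp\Big(-\frac{u^2}{4(2s-1)}\Big)\le\exp\Big(\frac{2-u^2}{4(2s-1)}\Big).$$
As $h$ is a constant plus a positive multiple of $f$, we get $P_sh(u)\le h(u)$ whenever $u^2\ge2$.

We claim that $v_s\le h$ for all $s\le t$. This is clear for $s=1$. Assume it for $s-1$.

- If $u^2\ge2$, then $v_s(u)\le\max(u^2,P_sh(u))\le h(u)$.
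- If $u^2<2$, then by (4), $v_s(u)\le2+g_s(0)\le2+\Psi(s)\le h(u)$.

This proves the claim. Hence $v_t(\sqrt B)\le B$, so stopping is optimal at $u=\sqrt B$, and $b_t^2\le B$. The limit follows from Corollary 4.1. □

## 6 Discussion

### 6.1 Conclusions

The result rests on two properties of a Gaussian step. Monotonicity (Lemma 2.1) gives both the threshold and the lower bound. The drift inequality (3) gives the upper bound, and explains the iterated logarithm: one logarithm comes from summing $1/t$, and the other from inverting $f$.

The original proof is longer partly because it bounds the reward of an expert with hindsight, $\max_tU_t^2$. The result concerns only stopping policies, and for these a telescoping sum is enough.

### 6.2 Future Work

The two bounds of Corollary 4.1 differ by $O(\log\log\log T)$, and we have not tried to optimize the lower one. Both properties above rely on Gaussian steps, and it would be interesting to find an equally short argument for other random walks.

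## A Proof of Proposition 4.1

*Part 1.* The denominator of $\gamma_1$ is at most $(\sqrt{1+\epsilon}-\sqrt{1+\epsilon/2})^2\le\epsilon^2/16$. Put $x=\epsilon L/2$. Using $x^2\le e^x$ and then $e^y\ge1+y$,
$$\gamma_1\ge\frac{48L^2e^{-x}}{x^2}\ge48L^2e^{-2x}=2e^{\log(24L^2)-2x}\ge2+2\log(24L^2)-4x .$$
Since $4x=2\epsilon L$ and $L>2/3$,
$$2\epsilon L+\gamma_1\ge8+4\log L\ge5+\log L .$$
The claim now follows from Corollary 4.1.

*Part 2.* Apply Lemma 4.2 with $a=\lceil2/\epsilon\rceil\le3/\epsilon$ and $\lambda=(1-\epsilon/8)\sqrt{2L}$. Then $(1-1/a)\lambda^2\ge(1-\epsilon)2L$ and $2\log a\le\log(20/\epsilon^2)$. By Lemma 2.2,
$$p(\lambda)\log_aT\ \ge\ \frac{e^{-\lambda^2/2}\log T}{(\lambda+1)\cdot2\log a}\ \ge\ \frac{(\log T)^{\epsilon/4-\epsilon^2/64}}{(\lambda+2)\log(20/\epsilon^2)} .$$
So $e^{-p(\lambda)\log_aT}$ is at most the first term of $\gamma_2$.

*Part 3.* This is immediate from Corollary 4.1. □

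*Remark.* Lemma 2.1 of Azar et al. (2016) states that $p(\lambda)>e^{-\lambda^2/2}/(\lambda+2)$. This fails for large $\lambda$, since $p(\lambda)\sim\sqrt{2/\pi}\,e^{-\lambda^2/2}/\lambda$. The proof of part 2 above uses Lemma 2.2 instead, and shows that their bound on $\Psi(T)$ is unaffected.
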